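\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Multi-Rate Fluid Schedulability Test\\ for Dual-Criticality Systems on Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns fluid scheduling of dual-criticality implicit-deadline sporadic tasks on identical processors. Ramanathan, Easwaran and Cho introduced a model in which a high-criticality task may change its rate several times after the mode switch, and gave a sufficient schedulability test for it. Their proof treats four classes of jobs separately and uses a lemma on averages of non-decreasing rates. We replace it by one observation: a job either runs at no less than its task's high-criticality utilization throughout, or is offered at least as much execution as a job of that task which triggers the mode switch. The argument also shows that two conditions of the test can be deleted. We then prove the $4/3$ speed-up bound of their assignment strategy SOMA, assuming an exact solver, by writing down one feasible point of its optimization problem. The proofs use no earlier schedulability or speed-up result.
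\end{abstract}

\section{Introduction}
\label{sec:intro}

In Vestal's mixed-criticality (MC) model~\cite{vestal}, a critical task has both an optimistic and a pessimistic execution time estimate. When an optimistic estimate is exceeded, the system switches mode and may abandon its less critical work. Burns and Davis~\cite{review} survey the resulting scheduling theory.

On multiprocessors, fluid scheduling handles the switch by changing the processor share, or \emph{rate}, of each critical task. The dual-rate model~\cite{lee} changes it once. The multi-rate model of Ramanathan, Easwaran and Cho~\cite{rec} changes it over a sequence of windows, so that a task with a distant deadline can give up capacity at first and recover it later. The main result of~\cite{rec} is a schedulability test for this model. From it the authors derive dominance over the dual-rate test, and a strategy called SOMA with the optimal speed-up bound $4/3$.

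The difficulty in proving the test is that a rate may stay below the task's utilization for some time after the switch. New jobs released during this time seem to need their own protection. In~\cite{rec} they get it from a condition on average rates and an accompanying lemma. We show that they are already protected by the condition imposed for the job that triggers the switch. Postponing that job's release trades slow time at the start of its lifetime for fast time at the end. The trade remains favourable \emph{after the release has passed the mode switch}, until the rate reaches the utilization. From then on there is nothing to prove.

\begin{example}
\label{ex:intro}
Table~\ref{tab:ex} gives the motivating assignment of~\cite{rec}, with two rounded rates replaced by exact fractions. The average-rate condition asks that $\tau_3$ be offered $0.3\times2.5=0.75$ units in the first two windows. It is offered only $0.12$, so the assignment fails the original test, contrary to Example~2 of~\cite{rec}. It is nevertheless schedulable, as the test proved here certifies (Example~\ref{ex:check}).
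\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccc|c|c|cccc|}
\hline
Task & $C_i^L$ & $C_i^H$ & $T_i$ & $u_i^H$ & $\theta_i^L$ & $\theta_{i,1}^H$ & $\theta_{i,2}^H$ & $\theta_{i,3}^H$ & $\theta_{i,4}^H$\\
\hline
$\tau_1$ & 2.8 & 4.9 & 7 & 0.7 & $4/7$ & 1 & 0.7 & 0.7 & 0.7\\
$\tau_2$ & 1.5 & 4 & 5 & 0.8 & 0.6 & 1 & 1 & 0.8 & 0.8\\
$\tau_3$ & 3.5 & 10.5 & 35 & 0.3 & $175/937$ & 0 & 0.3 & 0.5 & 0.3\\
$\tau_4$ & 15.75 & -- & 35 & -- & 0.45 & -- & -- & -- & --\\
\hline
\end{tabular}
\caption{The assignment of~\cite[Table~1]{rec} on two processors, with window lengths $2.1$, $0.4$ and $13.76$. Task $\tau_4$ has low criticality. See Sects.~\ref{sec:system} and~\ref{sec:model} for the notation.}
\label{tab:ex}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We give a short proof of the multi-rate test, under fewer hypotheses (Sect.~\ref{sec:test}). Dominance over the dual-rate test follows by substitution (Sect.~\ref{sec:prop}).
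\item We prove the $4/3$ bound for SOMA, with an exact solver, from an explicit assignment (Sect.~\ref{sec:soma}). This assignment respects the window order that SOMA prescribes. We also identify an order constraint under which SOMA is both correct and dominant over the dual-rate test.
\end{itemize}

\paragraph{Related Work.}
Lee et al.~\cite{lee} introduced the dual-rate model and the algorithm MC-Fluid, and found that the triggering job is the worst case among jobs that span the switch. Baruah, Easwaran and Guo~\cite{mcf} gave the rate assignment MCF and proved the bound $4/3$ for both algorithms; see also~\cite{leej}. The matching lower bound is due to Baruah et al.~\cite{edfvd}.

The only earlier proof of the multi-rate test that we know is the original one~\cite[Propositions~1--4, Lemma~1, Theorems~1 and~2]{rec}. (Numbers refer to the arXiv version.) It deals in turn with stable, carry-over, early transition and late transition jobs. Two of our ingredients occur there: its Theorem~1 compares carry-over jobs with the triggering job, and its Lemma~1 asks whether the rate at a release is below the utilization. Our addition is to continue the comparison beyond the switch, which removes the lemma and the need for the average-rate condition.

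The speed-up proof in~\cite{rec} passes through its Lemmas~2, 3 and~5 and then invokes the bound of~\cite{mcf}. Our direct proof uses the rates of MCF, and we claim neither those rates nor their $4/3$ guarantee. The new point is that they order the tasks exactly as SOMA does.

\paragraph{Organization.}
Sects.~\ref{sec:system} and~\ref{sec:model} fix the models. Sect.~\ref{sec:test} proves the test and Sect.~\ref{sec:prop} compares it with earlier statements. Sect.~\ref{sec:soma} treats SOMA, and Sect.~\ref{sec:summary} closes the paper.

\section{System Model}
\label{sec:system}

A finite task system $\tau=\tau_L\cup\tau_H$ runs on $m$ unit-speed processors. Members of $\tau_L$ are \emph{LO-tasks}, and the $n_H$ members of $\tau_H$ are \emph{HI-tasks}. Task $\tau_i$ releases jobs at least $T_i>0$ apart, each due $T_i$ after its release. Its execution time estimates satisfy $0<C_i^L\le C_i^H$, with equality for LO-tasks, and no job needs more than $C_i^H$. Write $u_i^L=C_i^L/T_i$ and $u_i^H=C_i^H/T_i$. A job can use only one processor at a time.

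\paragraph{MC Modes.}
Execution begins in \emph{LO-mode}. The switch to \emph{HI-mode} happens as soon as a job of some task $\tau_i$ has executed for $C_i^L$ without finishing. LO-tasks are then dropped. A return to LO-mode is allowed when no job is pending. It restarts the analysis, so it suffices to consider one switch.

\paragraph{MC-Schedulable.}
A system is \emph{MC-schedulable} under a policy if all deadlines are met while LO-mode lasts, and the deadlines of HI-tasks are always met.

\subsection{Dual-rate Fluid Model}

A job running at \emph{rate} $\theta\in[0,1]$ receives $\theta$ units of execution per unit of time. Rates in use at the same time must sum to at most $m$. The dual-rate model gives $\tau_i$ a rate $\theta_i^L$ in LO-mode and, if it is a HI-task, a rate $\theta_i^H$ in HI-mode. The \emph{dual-rate test}~\cite{lee}, in the form given in~\cite{rec}, requires $\theta_i^L\ge u_i^L$ for every task, a total rate of at most $m$ in each mode, and
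\begin{equation}
\label{eq:dual}
\frac{u_i^L}{\theta_i^L}+\frac{u_i^H-u_i^L}{\theta_i^H}\le1,
\qquad \theta_i^L\le\theta_i^H \qquad(\tau_i\in\tau_H).
\end{equation}
We use this test only for comparison.

\section{Multi-rate Fluid Scheduling Model}
\label{sec:model}

Place the mode switch at time $0$. An assignment in the model of~\cite{rec} fixes window lengths $w_1,\dots,w_{n_H}\ge0$. Put $W_0=0$, $W_j=w_1+\dots+w_j$ and $W_{n_H+1}=\infty$. Every task has a rate $\theta_i^L$ in LO-mode, and the rate reserved for a HI-task at time $t$ is
\[
r_i(t)=
\begin{cases}
\theta_i^L, & t<0,\\
\theta_{i,j}^H, & W_{j-1}\le t<W_j,\quad 1\le j\le n_H+1.
\end{cases}
\]
All rates lie in $[0,1]$. The final rate $\theta_{i,n_H+1}^H$ is written $\theta_i^H$ in~\cite{rec}. Define
\[
x_i=C_i^L/\theta_i^L,\qquad d_i=T_i-x_i .
\]
A job of $\tau_i$ that triggers the switch is released at $-x_i$ and is due at $d_i$.

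\section{Schedulability Test}
\label{sec:test}

The LO-mode and platform conditions are
\begin{equation}
\label{eq:basic}
\theta_i^L\ge u_i^L\quad(\tau_i\in\tau),\qquad
\sum_{\tau_i\in\tau}\theta_i^L\le m,\qquad
\sum_{\tau_i\in\tau_H}\theta_{i,j}^H\le m\quad(1\le j\le n_H+1).
\end{equation}
The remaining conditions refer to a window $k_i$ containing $d_i$. They say that the triggering job finishes in time, that the rates are high from window $k_i$ on, and that they do not decrease before it.

\begin{theorem}
\label{thm:test}
Suppose that \eqref{eq:basic} holds and that every HI-task $\tau_i$ has an index $k_i\in\{1,\dots,n_H+1\}$ with
\begin{gather}
W_{k_i-1}\le d_i\le W_{k_i},\label{eq:index}\\
\sum_{j<k_i}\theta_{i,j}^H w_j+\theta_{i,k_i}^H\,(d_i-W_{k_i-1})\ge C_i^H-C_i^L,\label{eq:trigger}\\
\theta_{i,j}^H\ge\max\{\theta_i^L,u_i^H\}\quad\text{for all } j\ge k_i,\label{eq:high}\\
\theta_{i,1}^H\le\dots\le\theta_{i,k_i-1}^H.\label{eq:mono}
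\end{gather}
Then $\tau$ is MC-schedulable under this assignment.
\end{theorem}

\begin{proof}
By \eqref{eq:basic} the rates fit on the platform, and in LO-mode a job of $\tau_i$ is offered $C_i^L$ within time $x_i\le T_i$. Now fix a HI-task, drop the index $i$, and put
\[
G(s)=\int_s^{s+T}r(t)\,dt,\qquad M=\max\{\theta^L,u^H\}.
\]
The release-to-deadline intervals of the task's jobs do not overlap, so it suffices to show $G(s)\ge C^H$ for the release time $s$ of any job not finished by time $0$. Here $s\ge-x$, since otherwise that job would have caused an earlier switch. By \eqref{eq:index} and \eqref{eq:trigger},
\[
G(-x)=C^L+\int_0^d r(t)\,dt\ge C^H .
\]

If $s\ge0$ and $r(s)\ge u^H$, then $r\ge u^H$ on $[s,\infty)$ by \eqref{eq:high} and \eqref{eq:mono}, so $G(s)\ge u^HT=C^H$.

Otherwise $r\le M$ on $[-x,s]$. Indeed, $r=\theta^L$ before time $0$; and if $s\ge0$, then $r(s)<u^H$, so $s$ precedes window $k$ by \eqref{eq:high}, and $r\le r(s)$ on $[0,s]$ by \eqref{eq:mono}. On the other hand, $r\ge M$ on $[T-x,\infty)$ by \eqref{eq:index} and \eqref{eq:high}. Hence
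\begin{equation}
\label{eq:slide}
G(s)-G(-x)=\int_{-x}^{s}\bigl(r(t+T)-r(t)\bigr)\,dt\ge0,
\end{equation}
and again $G(s)\ge C^H$.
\end{proof}

\begin{example}
\label{ex:check}
In Table~\ref{tab:ex}, $(d_1,d_2,d_3)=(2.1,\,2.5,\,16.26)=(W_1,W_2,W_3)$, so we may take $k_i=i$. Condition \eqref{eq:trigger} holds with equality, the two sides being $2.1$, $2.5$ and $7$ for the three HI-tasks. Conditions \eqref{eq:basic}, \eqref{eq:high} and \eqref{eq:mono} can be read from the table. Thus Theorem~\ref{thm:test} applies.
\end{example}

\section{Properties of the Multi-rate Fluid Model}
\label{sec:prop}

\paragraph{Relation to the original test.}
The test of~\cite{rec} consists of \eqref{eq:basic}--\eqref{eq:mono}, with the left inequality of \eqref{eq:index} strict, and two further conditions for each HI-task with $k_i>1$:
\begin{equation}
\label{eq:extra}
\sum_{j<k_i}\theta_{i,j}^H w_j\ge u_i^H\,W_{k_i-1},
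\qquad
\theta_{i,k_i-1}^H\le\theta_{i,k_i}^H .
\end{equation}
These are its Equation~(13) and the last instance of its Equation~(14). Theorem~\ref{thm:test} therefore contains that test, and by Examples~\ref{ex:intro} and~\ref{ex:check} it accepts strictly more assignments.

Theorems~1 and~2 of~\cite{rec} each use part of the hypotheses to protect part of the jobs. The same proof gives these statements too. Assume \eqref{eq:index}.
\begin{itemize}
\item For jobs released before the switch, only \eqref{eq:trigger} and $\theta_{i,j}^H\ge\theta_i^L$ for $j\ge k_i$ are assumed. Then \eqref{eq:slide} holds for $-x\le s<0$, with $M=\theta^L$. Also, \eqref{eq:trigger} is necessary, because the triggering job is offered exactly $G(-x)$.
\item For jobs released after the switch, only \eqref{eq:mono}, \eqref{eq:extra} and $\theta_{i,j}^H\ge u_i^H$ for $j\ge k_i$ are assumed. Then $G(0)\ge u^HW_{k-1}+u^H(T-W_{k-1})=C^H$, and the proof applies with $0$ in place of $-x$ and with $M=u^H$.
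\end{itemize}

\paragraph{Dual-rate generalization.}
When \eqref{eq:basic} holds we have $d_i\ge0$, so some $k_i$ satisfies \eqref{eq:index}. The next lemma thus shows that the multi-rate test, with or without \eqref{eq:extra}, dominates the dual-rate test.

\begin{lemma}
\label{lem:dual}
Let $\theta_{i,j}^H=\theta_i^H>0$ for every HI-task and all $j$. For any windows and any indices $k_i$, the dual-rate test is equivalent to \eqref{eq:basic} together with \eqref{eq:trigger}--\eqref{eq:mono}, and it implies \eqref{eq:extra}.
\end{lemma}

\begin{proof}
Both tests contain \eqref{eq:basic}. Condition \eqref{eq:trigger} becomes $\theta_i^Hd_i\ge C_i^H-C_i^L$, which on division by $\theta_i^HT_i$ is the first inequality of \eqref{eq:dual}. The second is part of \eqref{eq:high}. Together they give $\theta_i^HT_i\ge\theta_i^Hd_i+\theta_i^Lx_i\ge C_i^H$. So $\theta_i^H\ge u_i^H$, and the remaining conditions follow.
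\end{proof}

\section{Multi-rate Assignment Strategy}
\label{sec:soma}

Call $\tau$ \emph{feasible at speed $\sigma$} if, on $m$ processors of that speed, a scheduler that knows all releases and execution times in advance can meet every deadline in runs where no job exceeds its $C_i^L$, and every HI-task deadline in the other runs. An algorithm has \emph{speed-up bound} $\alpha$ if it schedules at unit speed every system that is feasible at speed $1/\alpha$. Periodic releases show that feasibility at speed $3/4$ requires
\begin{equation}
\label{eq:load}
\sum_{\tau_i\in\tau}u_i^L\le\frac{3m}{4},\qquad
\sum_{\tau_i\in\tau_H}u_i^H\le\frac{3m}{4},\qquad
\max_{\tau_i\in\tau}u_i^H\le\frac34 .
\end{equation}

\begin{definition}[SOMA, from~\cite{rec}]
\label{def:soma}
Give each LO-task the rate $u_i^L$. Number the HI-tasks $1,\dots,n_H$ so that
\[
e_i=T_i-C_i^L/u_i^H
\]
is non-decreasing, and set $k_i=i$. Minimize $\sum_{\tau_i\in\tau_H}\theta_i^L$ over assignments satisfying \eqref{eq:basic}, \eqref{eq:trigger}--\eqref{eq:mono} and \eqref{eq:extra}. Declare success if an assignment is returned.
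\end{definition}

As in~\cite{rec}, the solver is taken to be exact; all we need is that it returns a feasible point whenever one exists. The program printed in~\cite{rec} sets $k_i=i$ without listing \eqref{eq:index} as a constraint. The point below satisfies \eqref{eq:index}, so it is feasible whether or not that constraint is included.

\begin{theorem}
\label{thm:soma}
If \eqref{eq:load} holds, then the program of Definition~\ref{def:soma} has a feasible point that also satisfies \eqref{eq:index}. Hence SOMA, with an exact solver and with \eqref{eq:index} imposed, returns only MC-schedulable assignments and has speed-up bound $4/3$.
\end{theorem}

\begin{proof}
Give each HI-task the MCF rates~\cite{mcf} for load $3/4$:
\[
\theta_{i,j}^H=\frac43u_i^H\quad\text{for all }j,
\qquad
\theta_i^L=\frac{4u_i^Lu_i^H}{u_i^H+3u_i^L}\in[u_i^L,u_i^H].
\]
Then $x_i=\frac14T_i+\frac34C_i^L/u_i^H$, so $d_i=\frac34e_i$. These numbers are non-negative and non-decreasing, so we can choose $W_i=d_i$, which gives \eqref{eq:index}. The left side of \eqref{eq:trigger} is $\frac43u_i^Hd_i=C_i^H-C_i^L$. Conditions \eqref{eq:high}, \eqref{eq:mono} and \eqref{eq:extra} hold because the HI-mode rate is constant and exceeds $u_i^H\ge\theta_i^L$. By \eqref{eq:load}, the HI-mode rates are at most $1$ and sum to at most $m$. Finally, $(u_i^H-3u_i^L)^2\ge0$ rearranges to $\theta_i^L\le u_i^L+\frac13u_i^H$, so
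\[
\sum_{\tau_i\in\tau}\theta_i^L
\le\sum_{\tau_i\in\tau}u_i^L+\frac13\sum_{\tau_i\in\tau_H}u_i^H
\le\frac{3m}4+\frac m4=m .
\]
Thus SOMA succeeds, and Theorem~\ref{thm:test} applies to whatever it returns.
\end{proof}

Tasks with equal $e_i$ produce empty windows here. This is why we proved Theorem~\ref{thm:test} with non-strict inequalities in \eqref{eq:index}.

\paragraph{Speed-up optimality.}
For completeness we recall why no deterministic non-clairvoyant algorithm does better, using $m$ copies of an instance adapted from~\cite{edfvd}. Take $m$ LO-tasks with $(T,C^L)=(2,1)$ and $m$ HI-tasks with $(T,C^L,C^H)=(4,1,3)$. This system is feasible at speed $3/4$: use rates $1/2$ and $1/4$ in runs without an overrun, and rates $0$ and $3/4$ otherwise.

Now let the speed be $\sigma<1$, and release one job of each task at time $0$, each needing one unit. By time $2$ the LO-jobs must receive $m$ of the $2\sigma m$ available units, so some HI-job has received less than one unit. Let that job need three units instead. The algorithm acts identically up to time $2$, and the job receives less than $1+2\sigma<3$ by its deadline.

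\paragraph{Dominance.}
The right inequality of \eqref{eq:index} cannot be left out of SOMA. For a single HI-task with $(T,C^L,C^H)=(4,1,2)$, the assignment $\theta_1^L=1/3$, $w_1=0$, $\theta_{1,1}^H=1$, $\theta_{1,2}^H=1/2$ meets all the other constraints, yet offers the triggering job only $3/2$ units. The left inequality can be left out. Doing so yields the dominance of SOMA over MC-Fluid stated in~\cite{rec}.

\begin{lemma}
\label{lem:onesided}
Suppose SOMA uses an exact solver and imposes only the part $d_i\le W_i$ of \eqref{eq:index}. Then it returns only MC-schedulable assignments, has speed-up bound $4/3$, and succeeds whenever some assignment passes the dual-rate test.
\end{lemma}

\begin{proof}
For correctness, the proof of Theorem~\ref{thm:test} needs a change only for a task with $d<W_{k-1}$. By \eqref{eq:mono} and \eqref{eq:extra}, $r\le\theta_k^H$ on $[d,W_{k-1})$. Put
\[
E=\int_d^{W_{k-1}}\bigl(\theta_k^H-r(t)\bigr)\,dt .
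\]
The left side of \eqref{eq:trigger} equals $\int_0^dr(t)\,dt-E$, so $G(-x)\ge C^H+E$. Raising $r$ to $\theta_k^H$ on $[d,W_{k-1})$ would make it at least $M$ on $[d,\infty)$, so $\int_{-x}^s r(t+T)\,dt\ge M(s+x)-E$. The integral in \eqref{eq:slide} is therefore at least $-E$, and $G(s)\ge C^H$ as before. No other step used \eqref{eq:index}.

The speed-up bound follows from the feasible point of Theorem~\ref{thm:soma}. Given an assignment that passes the dual-rate test, lower the rate of each LO-task to $u_i^L$, keep the HI-mode rates constant, and take $w_1=\max_iT_i$ and all other $w_j=0$. Then $d_i\le W_i$, and Lemma~\ref{lem:dual} supplies the other constraints.
\end{proof}

\section{Summary}
\label{sec:summary}

The multi-rate test follows from one comparison, Equation~\eqref{eq:slide}, between a job and the job that triggers the mode switch. The comparison needs no condition on average rates. The speed-up bound of SOMA follows from one assignment whose deadlines $d_i$ are proportional to SOMA's sorting keys. Our results concern the fluid model with two criticality levels. We have not revisited the cost of solving SOMA's program, the conversion to non-fluid schedules, or the experiments of~\cite{rec}.

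\end{document}
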